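# Dimension-Free Risk Bounds for Adversarial Learning: A Symmetry Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the gap between the population and empirical local worst-case risks by an ordinary Rademacher complexity. The bound does not depend on the input dimension or on the radius and order of the Wasserstein ball. We first show that a loss in a rotation-invariant class of small complexity has many approximate symmetries. These pass to the worst-case loss and allow us to project the sample to low dimension. Up to logarithms, the gap on $n$ examples is at most $\mathfrak R_m(\mathcal F)+(Lm+1)/\sqrt n$ for every $m\le n$ and every rotation-invariant class $\mathcal F$ of $L$-Lipschitz losses in $[0,1]$. A second bound uses the complexity, at sample size $\sqrt n$, of the class composed with linear maps. For complexities of order $m^{-1/2}$ the resulting rates are $n^{-1/6}$ and $n^{-1/4}$, and we prove that both exponents are optimal. We illustrate the bounds on SVMs, neural networks and PCA.

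## 1 Introduction

A predictor with small test error may fail when its inputs are slightly perturbed. One way to certify it is to compute its local worst-case risk $R_{\epsilon,p}(P,f)$, the largest expected loss over a $p$-Wasserstein ball of radius $\epsilon$ around the data distribution $P$. The learner can compute this risk only at the empirical distribution $P_n$, so a generalization bound is needed.

Tu, Zhang and Tao (2018) proved that, with probability $1-\delta$, every loss in a class $\mathcal F$ satisfies

$$R_{\epsilon,1}(P,f)-R_{\epsilon,1}(P_n,f)\le \frac{24\,\mathfrak C(\mathcal F)+12\sqrt\pi\,\Lambda_\epsilon\operatorname{diam}(\mathcal Z)}{\sqrt n}+M\sqrt{\frac{\log(1/\delta)}{2n}}. \tag{1}$$

Here $M$ bounds the losses, $\Lambda_\epsilon$ is the length of an interval of dual variables, and $\mathfrak C(\mathcal F)$ is the entropy integral in the supremum norm. This integral is of order $\sqrt d$ even for linear functions on $\mathbb R^d$. The authors conjectured that the dependence on $d$ could be removed by using the Rademacher complexity instead.

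We show that this fails for general classes, but holds, at a slower rate, for every rotation-invariant Lipschitz class. All of their examples are of this kind. Our contributions are as follows, with logarithms omitted and $M=1$.

- For a rotation-invariant class of $L$-Lipschitz losses, we replace the first term of (1) by $\mathfrak R_m(\mathcal F)+(Lm+1)/\sqrt n$, for any $m\le n$. The bound is two-sided and simultaneous over all radii. It holds for every $p\in[1,\infty]$ and every continuous rotation-invariant metric.
- For any Lipschitz class, we replace that term by $\mathfrak R_{\lceil\sqrt n\rceil}(\mathcal F^\circ)+1/\sqrt n$, where $\mathcal F^\circ$ is the class composed with a linear map. No supremum over perturbations appears in $\mathcal F^\circ$, so standard complexity estimates apply to it.
- We prove matching lower bounds for both results, already for $p=1$.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 contains the main results, Section 5 gives examples, and Section 6 lists what remains open.

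## 2 Related Work

### 2.1 Generalization in Supervised Learning

Rademacher complexity gives dimension-free bounds for many norm-constrained models (Bartlett and Mendelson, 2002). We use the covering estimates of Alon et al. (1997), Rudelson and Vershynin (2006) and Zhang (2002).

Random projection is a familiar way to bound the complexity of classes built from linear functions (Arriaga and Vempala, 2006; Fefferman, Mitter and Narayanan, 2016). Magen and Shamir (2023) use low-rank approximation for Lipschitz functions of a linear map, and show that the sample complexity of such classes can be exponential. We assume no parametrization, and deduce the low-dimensional structure from the complexity of the class.

### 2.2 Minimax Statistical Learning

Lee and Raginsky (2018) combined the duality theorem of Gao and Kleywegt (2023) with supremum-norm covering numbers. The bound (1) refines their argument, and our first step is also theirs. Sinha, Namkoong and Duchi (2018) treat the penalized problem. An and Gao (2021) and Gao (2023) use variation regularization, under transportation inequalities for $P$.

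Further finite-sample guarantees are given by Azizian, Iutzeler and Malick (2023), Le and Malick (2025), and Birrell and Shen (2026). Chu (2026) controls the effect of the adversary through the growth of the loss at the given radius. Our bounds use no supremum-norm entropy assumption and place no condition on $P$ or on the radius.

### 2.3 Learning with Adversaries

Yin, Ramchandran and Bartlett (2019) and Awasthi, Frank and Mohri (2020) bound the adversarial Rademacher complexity of linear models and shallow networks. Xiao et al. (2024) state an $n^{-1/2}$ bound for deep networks with entrywise $\ell_1$ constraints.

The closest general result that we know is that of Mustafa, Lei and Kloft (2022). They discretize the perturbation set, which costs a factor of about $\sqrt d$ over the standard bound. We also discretize, but only after reducing the dimension.

Montasser, Hanneke and Srebro (2019) showed that robust uniform convergence can fail for classes of VC dimension one. Our lower bounds develop their idea of hiding each hypothesis at its own locations. Improper learners avoid this obstacle (Montasser, 2026; Hanneke and Shaeiri, 2026), but they do not certify every member of the class, as (1) does.

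## 3 Problem Setup

Let $\mathcal Z=\mathcal X\times\mathcal Y$, where $\mathcal X$ is the closed unit ball of $\mathbb R^d$ and $\mathcal Y$ is finite. Let $P_n$ be the empirical distribution of $n$ independent draws from $P$, and let $\mathcal F$ be a class of losses on $\mathcal Z$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\Pi_E$ for the orthogonal projection onto $E$. We identify $\mathbb R^D$ with the first $D$ coordinates of $\mathbb R^d$. The letters $C,c$ denote positive absolute constants.

A *rotation* means any orthogonal map $O$ of $\mathbb R^d$, and it acts by $O(x,y)=(Ox,y)$. The class is *rotation invariant* if $f\circ O\in\mathcal F$ for all $f\in\mathcal F$ and all $O$.

**Definition 1 (Adversarial risk).** For a closed set $\mathcal B\ni0$,
$$R_P(f,\mathcal B)=\mathbb E_{(x,y)\sim P}\max\{f(x',y):x'\in\mathcal X,\ x'-x\in\mathcal B\}.$$

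**Definition 2 (Complexity).** With independent uniform signs $\sigma_i$,
$$\mathfrak R_m(\mathcal G)=\sup_{z_1,\dots,z_m}\mathbb E\sup_{g\in\mathcal G}\frac1m\sum_{i=1}^m\sigma_ig(z_i).$$
Points $z_i$ are *$\gamma$-shattered* at levels $t_i$ if, for every choice of signs $\sigma_i$, some $g\in\mathcal G$ has $\sigma_i(g(z_i)-t_i)\ge\gamma$ for all $i$. The largest number of such points is $\operatorname{fat}_\gamma(\mathcal G)$.

**Definition 3 (Linear extension).** For each $f\in\mathcal F$ choose any $g_f:\mathbb R^d\times[0,1]\times\mathcal Y\to\mathbb R$ with $f(x,y)=g_f(x,|x|,y)$ on $\mathcal Z$. The class $\mathcal F^\circ$ consists of the functions
$$(x,\xi,r,y)\mapsto g_f(x+A\xi,r,y),\qquad f\in\mathcal F,\quad A:\ell_2\to\mathbb R^d\text{ linear},\quad\|A\|\le1,$$
on the domain $|x|\le1$, $|\xi|\le1$, $r\in[0,1]$, $y\in\mathcal Y$.

If a model begins with a linear layer, then $\mathcal F^\circ$ is the same model on a larger input space, with slightly larger norm constraints.

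We use symmetrization, the contraction inequality and the bounded differences inequality in their standard forms. We also use Dudley's bound: for a class with values in $[0,M]$ and any $a>0$, the Rademacher average on a sample of size $n$ is at most
$$4a+\frac{12}{\sqrt n}\int_a^M\sqrt{\log\mathcal N(\mathcal G,L_2(P_n),t)}\,dt,$$
where $\mathcal N$ denotes the covering number.

## 4 Main Results

Taking a worst case can greatly increase Rademacher complexity, but it preserves approximate symmetry. We therefore turn small complexity into approximate symmetry, pass to the worst-case loss, and use the symmetry to reduce the dimension.

### 4.1 Wasserstein Distance and Local Worst-case Risk

**Assumption 1.** The metric $d_{\mathcal Z}$ is continuous, and $d_{\mathcal Z}(Oz,Oz')=d_{\mathcal Z}(z,z')$ for all rotations $O$.

**Assumption 2.** Each $f\in\mathcal F$ takes values in $[0,M]$ and is $L$-Lipschitz in $x$ for the Euclidean norm, where $M,L>0$.

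For $1\le p<\infty$, let $W_p(P,Q)^p$ be the infimum of $\mathbb E\,d_{\mathcal Z}(z,z')^p$ over couplings of $P$ and $Q$. Define
$$R_{\epsilon,p}(P,f)=\sup_{W_p(P,Q)\le\epsilon}\mathbb E_Qf,\qquad \varphi_{\lambda,f}(z)=\max_{z'\in\mathcal Z}\{f(z')-\lambda d_{\mathcal Z}(z,z')^p\}.$$

**Proposition 1 (Gao and Kleywegt, 2023).** *For a continuous $f$ on a compact metric space, any $P$ and any $\epsilon>0$,*
$$R_{\epsilon,p}(P,f)=\inf_{\lambda\ge0}\{\lambda\epsilon^p+\mathbb E_P\varphi_{\lambda,f}\}.$$

The identity also holds at $\epsilon=0$, since $\varphi_{\lambda,f}\downarrow f$ as $\lambda\to\infty$.

We use $p=\infty$ for the adversarial risk with a Euclidean ball. In that case we put $\varphi_{\lambda,f}(x,y)=\max\{f(x',y):x'\in\mathcal X,\ |x'-x|\le\lambda\}$ and $R_{\epsilon,\infty}(P,f)=\mathbb E_P\varphi_{\epsilon,f}$.

For every $p$, three properties are immediate:

- **(P1)** $\varphi_{\lambda,f}$ takes values in $[0,M]$ and is pointwise monotone in $\lambda$.
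- **(P2)** $\|\varphi_{\lambda,f}-\varphi_{\lambda,f'}\|_\infty\le\|f-f'\|_\infty$.
- **(P3)** $\varphi_{\lambda,f\circ O}=\varphi_{\lambda,f}\circ O$.

Fix $p$, and put
$$\Phi=\{\varphi_{\lambda,f}:\lambda\ge0,\ f\in\mathcal F\},\qquad \Delta_n=\sup_{f\in\mathcal F,\ \epsilon\ge0}|R_{\epsilon,p}(P,f)-R_{\epsilon,p}(P_n,f)|.$$
Proposition 1 gives $\Delta_n\le\sup_{\varphi\in\Phi}|\mathbb E_P\varphi-\mathbb E_{P_n}\varphi|$. The right side is measurable because $\Phi$ lies in the separable space $C(\mathcal Z)$. By symmetrization and bounded differences, with probability at least $1-\delta$,

$$\Delta_n\le2\mathfrak R_n(\Phi)+M\sqrt{\frac{\log(2/\delta)}{2n}}. \tag{2}$$

### 4.2 Approximate Symmetries

**Definition 4 (Angular dimension).** A function $f$ is *$(E,\theta,u)$-stable* if $\|f\circ O-f\|_\infty\le u$ for every rotation $O$ that fixes the subspace $E$ pointwise and satisfies $\|O-I\|\le\theta$. It has *angular dimension at most $\kappa$ at accuracy $u$* if, for every $\theta\in(0,2]$, it is $(E(\theta),\theta,u)$-stable for some subspace with $\dim E(\theta)\le\kappa\theta^2$.

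Enlarging $E$ preserves stability, and $\theta=2$ allows all rotations fixing $E$. By (P2) and (P3), each stability property of $f$ is shared by every $\varphi_{\lambda,f}$.

**Lemma 1.** *Let $f\in\mathcal F$ and $u>0$. The angular dimension of $f$ at accuracy $u$ is at most*

*(a) $128(L/u)^2\operatorname{fat}_{u/4}(\mathcal F)$, if $\mathcal F$ is rotation invariant;*

*(b) $\operatorname{fat}_{u/4}(\mathcal F^\circ)$, for any $\mathcal F$.*

*Proof.* Fix $\theta$ and start with $E_0=\{0\}$. If $f$ is not $(E_{j-1},\theta,u)$-stable, choose a violating rotation $O$ and point $z_j=(x_j,y_j)$. Let $a_j=\Pi_{E_{j-1}^\perp}x_j$, which is nonzero, and let $V_j=\operatorname{span}(a_j,Oa_j)\subset E_{j-1}^\perp$.

Let $O_j$ be the identity on $V_j^\perp$. On $V_j$ let it be the planar rotation taking $a_j$ to $Oa_j$, or $-I$ if $Oa_j=-a_j$. Then $O_jx_j=Ox_j$, so
$$\|O_j-I\|=\frac{|Oa_j-a_j|}{|a_j|}\le\theta,\qquad|f(O_jz_j)-f(z_j)|>u.$$
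Put $E_j=E_{j-1}\oplus V_j$. The process stops after some $N\le d$ steps. The spaces $V_j$ are mutually orthogonal, $f$ is $(E_N,\theta,u)$-stable, and $\dim E_N\le2N$. It remains to bound $N$.

(a) If $L\theta\le u$, then $N=0$. Otherwise select each index independently with probability $q=u^2/(32L^2\theta^2)$. For fixed $i$, the sum of $|\Pi_{V_j}x_i|^2$ over selected $j\ne i$ has mean at most $q$, and is independent of whether $i$ is selected. By Markov's inequality there is a set $S$ with $|S|\ge qN/2$ and
$$\sum_{j\in S\setminus\{i\}}|\Pi_{V_j}x_i|^2\le2q\qquad\text{for all }i\in S.$$

For $J\subset S$ let $O_J=\prod_{j\in J}O_j=I+\sum_{j\in J}(O_j-I)$. For $i\in S$, the point $O_Jx_i$ is within $\theta\sqrt{2q}=u/(4L)$ of $O_ix_i$ if $i\in J$, and within the same distance of $x_i$ otherwise. Hence the functions $f\circ O_J\in\mathcal F$ shatter $(z_i)_{i\in S}$ with margin $u/4$, at the levels $(f(z_i)+f(O_iz_i))/2$. This gives $2N\le4\operatorname{fat}_{u/4}(\mathcal F)/q$, as required.

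(b) The vectors $h_j=O_jx_j-x_j\in V_j$ are orthogonal and have norm at most $\theta$. Let $r=\lfloor4/\theta^2\rfloor\ge2/\theta^2$, and take orthonormal vectors $e_{j,s}\in\ell_2$ for $j\le N$, $s\le r$.

For any choice of signs, the map defined by $Ae_{j,s}=\pm h_j/2$, and by zero on the orthogonal complement, has $\|A\|^2\le r\theta^2/4\le1$. At the point $(x_j+h_j/2,\ e_{j,s},\ |x_j|,\ y_j)$, the corresponding member of $\mathcal F^\circ$ equals $f(O_jz_j)$ or $f(z_j)$ according to the sign. These $Nr$ points are therefore shattered, and $2N\le\theta^2\operatorname{fat}_{u/4}(\mathcal F^\circ)$. ∎

### 4.3 Random Projection

A Gaussian map into $\mathbb R^D$ distorts an $s$-dimensional subspace by about $\sqrt{s/D}$. When $D$ is of order $\kappa$, this matches Definition 4 at all angles at once.

**Lemma 2.** *Let $\phi$ have angular dimension at most $\kappa\ge1$ at accuracy $u$, with subspaces $E(\theta)$. Suppose $D=\lceil8\kappa\rceil<d$. Let $G$ be a $D\times d$ matrix with independent $N(0,1/D)$ entries, and put*
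$$\Psi_G(x,y)=\Big(\frac{|x|\,Gx}{|Gx|},\,y\Big),\qquad\Psi_G(0,y)=(0,y).$$
*There is a rotation $O_G$, depending only on $G$ and the subspaces, such that $O_GE(2)\subset\mathbb R^D$ and, for every $z$,*
$$\big(\mathbb E|\phi(z)-\phi(O_G^{-1}\Psi_Gz)|^2\big)^{1/2}\le Cu\log(2\kappa).$$

*Proof.* We first recall Bartlett's decomposition (Muirhead, 1982). Write a $D\times s$ matrix with independent $N(0,1/D)$ entries, $s\le D$, as $QR$, where $Q$ is an isometry and $R$ is upper triangular with positive diagonal. Then the entries of $R$ are independent, those above the diagonal are $N(0,1/D)$, and $DR_{aa}^2\sim\chi^2_{D-a+1}$. Consequently
$$(\mathbb E\|R-I\|^2)^{1/2}\le C\sqrt{s/D}. \tag{3}$$
Indeed, the strictly upper part is a conditional expectation of a full $s\times s$ Gaussian matrix, whose norm satisfies this bound. On the diagonal, $|R_{aa}-1|\le|R_{aa}^2-\mathbb ER_{aa}^2|+s/D$, and the variances of the $R_{aa}^2$ sum to at most $2s/D$.

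Let $J$ be the least integer with $\kappa4^{1-J}<1$. For $0\le j\le J$ put
$$\theta_j=2^{1+j-J},\qquad E_j=E(\theta_0)+\dots+E(\theta_j).$$
Then $E_0=\{0\}$, $\theta_J=2$, $\kappa\theta_j^2\ge1/4$ and $\dim E_j\le\frac43\kappa\theta_j^2$. In particular $\dim E_J+1\le D$.

Take an orthonormal basis $(e_a)$ of $E_J$ whose initial segments span the spaces $E_j$. Let $O_G$ send it to the Gram–Schmidt orthonormalization of $(Ge_a)$, and complete $O_G$ measurably to a rotation.

Fix $z=(x,y)$ with $x\ne0$. We omit $y$ and write $\tilde x=O_G^{-1}\Psi_Gx$. Give $E_j+\mathbb Rx$ the basis consisting of the $e_a\in E_j$, followed, if $x\notin E_j$, by the unit vector $\omega_j$ in the direction of $\Pi_{E_j^\perp}x$. In this basis, factor the restriction of $G$ as $Q_jR_j$. We regard $R_j$ as an operator on $E_j+\mathbb Rx$, and $Q_j$ as an isometry from this space into $\mathbb R^D$. Define
$$x_j=|x|\,R_jx/|Gx|.$$
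Then $x_0=x$ and $|x_j|=|x|$. Since $Q_j$ agrees with $O_G$ on $E_j$, we have $\Pi_{E_j}x_j=\Pi_{E_j}\tilde x$. Stability at $\theta_J=2$ now gives $|\phi(x_J)-\phi(\tilde x)|\le u$.

For $j<J$, the points $x_j$ and $x_{j+1}$ have the same norm and the same projection on $E_j$. If $x\in E_j$, they coincide. Otherwise their components in $E_j^\perp$ are positive multiples of $\omega_j$ and of $\Pi_{E_j^\perp}R_{j+1}\omega_j$, because $R_{j+1}$ preserves $E_j$. These two vectors differ by at most $\|R_{j+1}-I\|$, so their angle is at most $\pi\|R_{j+1}-I\|$.

Join $x_j$ to $x_{j+1}$ by a planar rotation in $E_j^\perp$, divided into steps of angle at most $\theta_j$. Since $\phi$ is $(E_j,\theta_j,u)$-stable,
$$|\phi(x_j)-\phi(x_{j+1})|\le u\big(1+\pi\|R_{j+1}-I\|/\theta_j\big).$$
The order of $R_{j+1}$ is at most $\frac{16}3\kappa\theta_j^2+1\le10\kappa\theta_j^2$. By (3), the right side has $L_2$ norm at most $Cu$. Summing over the $J\le C\log(2\kappa)$ steps proves the lemma. ∎

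### 4.4 Adversarial Risk Bounds

We need two known facts about shattering. The second follows the arguments of Alon et al. (1997) and Rudelson and Vershynin (2006). Appendix A proves both in the form used here.

**Lemma 3.** *(a) If $\rho>0$, $\mathfrak R_m(\mathcal G)\le\rho$ and $\gamma\ge3\rho$, then $\operatorname{fat}_\gamma(\mathcal G)\le4m\rho^2/\gamma^2$.*

*(b) Let $\mathcal A\subset[0,M]^N$ and $S=\lceil\log_2\log_2(8N)\rceil$. If distinct elements of $\mathcal A$ are more than $6S\gamma$ apart in the supremum norm, then*
$$\log|\mathcal A|\le2\operatorname{fat}_\gamma(\mathcal A)\log\big(1+N(1+M/\gamma)\big).$$

From now on, put
$$\ell=\log\big(8n|\mathcal Y|(1+L/M)\big).$$
Let $k\in\{1,\dots,d\}$ be such that each $f\in\mathcal F$ depends only on $(\Pi_{E_f}x,|x|,y)$, for some $k$-dimensional subspace $E_f$. The choice $k=d$ is always allowed.

**Lemma 4.** *Let $\mathcal F$ be rotation invariant, let $M/\sqrt n\le u\le M$, and let $v\ge\max\{1,\operatorname{fat}_{u/4}(\mathcal F)\}$. Suppose each $f\in\mathcal F$ has angular dimension at most $\kappa$ at accuracy $u$, where $1\le\kappa\le e^{3\ell}$. Then, for every sample,*
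$$\log\mathcal N(\Phi,L_2(P_n),C\ell u)\le C\ell\min\{v\kappa,\ k(v+\kappa)\}.$$

*Proof.* **Step 1: a low-dimensional class.** For $1\le D\le d$, let $\mathcal F_D$ consist of the $(\mathbb R^D,2,u)$-stable members of $\mathcal F$. Any point can be moved into $\mathbb R^{\min(d,D+1)}$ by a rotation fixing $\mathbb R^D$. Take a $(u/L)$-net of the unit ball of this space, with all labels attached. It has $N\le|\mathcal Y|(1+2L/u)^{D+1}$ points, so $\log N\le CD\ell$. For $f,f'\in\mathcal F_D$,
$$\|f-f'\|_\infty\le4u+\max_{\rm net}|f-f'|.$$
Apply Lemma 3(b) with $\gamma=u/4$. If $D\le\lceil8\kappa\rceil$, then $S\le C\ell$, and so
$$\log\mathcal N(\mathcal F_D,\|\cdot\|_\infty,C\ell u)\le C\ell vD. \tag{4}$$

**Step 2: the dual variable.** Fix $f$ and a probability measure $Q$. By (P1),
$$\|\varphi_{\lambda,f}-\varphi_{\lambda',f}\|_{L_2(Q)}^2\le M\,|\mathbb E_Q\varphi_{\lambda,f}-\mathbb E_Q\varphi_{\lambda',f}|.$$
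Thus $\{\varphi_{\lambda,f}\}_\lambda$ has a $u$-cover of size at most $1+M^2/u^2\le1+n$. By (P2) and (4), the class $\Phi_D=\{\varphi_{\lambda,f}:\lambda\ge0,\ f\in\mathcal F_D\}$ has a $C\ell u$-cover in $L_2(Q)$ of size $e^{C\ell vD}$.

**Step 3: projection.** Take $D=\min\{d,\lceil8\kappa\rceil\}$. If $D=d$, then $\Phi_D=\Phi$. Otherwise consider a finite subset of $\Phi$ that is $C_1\ell u$-separated in $L_2(P_n)$.

Apply Lemma 2 to each member $\varphi=\varphi_{\lambda,f}$, using the subspaces of $f$ and one common matrix $G$. By (P3), the function $\varphi'=\varphi\circ O_G^{-1}$ belongs to $\Phi_D$, and
$$\mathbb E_G\|\varphi-\varphi'\circ\Psi_G\|_{L_2(P_n)}\le C\ell u.$$
For some $G$, at least half of the members have error at most $2C\ell u$. The map $\Psi_G$ is the same for all of them. Their functions $\varphi'$ are therefore $(C_1-4C)\ell u$-separated in $L_2(Q)$, where $Q$ is the image of $P_n$ under $\Psi_G$. For a large constant $C_1$, Step 2 bounds their number by $e^{C\ell vD}$. This proves the first bound. It also proves the second if $k>\kappa$ or $k=d$.

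**Step 4: small $k$.** Let $k\le\kappa$ and $k<d$. We may choose $E(2)=E_f$ in Step 3. Then only losses with $E_f\subset\mathbb R^D$ need to be covered. Each has the form
$$f(x,y)=f_0\big((Ux,\ |x-U^*Ux|,\ 0,\dots,0),\ y\big),$$
where $f_0\in\mathcal F_k$ and $U$ has $k$ orthonormal rows in $\mathbb R^D$.

Cover the functions $f_0$ by (4), with $k$ in place of $D$. Cover the matrices $U$ to within $u/L$ in operator norm, using at most $(1+2L/u)^{kD}$ of them. Replacing $U$ by its approximation moves the argument of $f_0$ by at most $3u/L$. This gives a $C\ell u$-cover of size $e^{C\ell k(v+D)}$, and Steps 2 and 3 apply unchanged. ∎

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $p\in[1,\infty]$. Each of the following bounds holds with probability at least $1-\delta$.*

*(a) If $\mathcal F$ is rotation invariant, then for every $1\le m\le n$,*
$$\Delta_n\le C\ell^{5/2}\Big(\mathfrak R_m(\mathcal F)+\frac{Lm+M}{\sqrt n}\Big)+M\sqrt{\frac{\log(2/\delta)}{2n}}.$$

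*(b) For any $\mathcal F$ and any linear extension, with $m=\lceil\max\{\sqrt n,\ n/k\}\rceil$,*
$$\Delta_n\le C\ell^{5/2}\Big(\mathfrak R_m(\mathcal F^\circ)+\frac M{\sqrt n}\Big)+M\sqrt{\frac{\log(2/\delta)}{2n}}.$$

*Proof.* Let $\mathcal G=\mathcal F$ in (a) and $\mathcal G=\mathcal F^\circ$ in (b). In (b), keep $\mathcal G$ fixed and enlarge $\mathcal F$ by all its rotations. This changes neither $k$ nor the angular dimensions. Since $f(Ox,y)=g_f(0+Ox,|x|,y)$, the shattering dimensions of the enlarged class are at most those of $\mathcal G$.

Put $\rho=\mathfrak R_m(\mathcal G)+M/\sqrt n$. We may assume $12\rho<M$, because $\Delta_n\le M$. For $12\rho\le u\le M$, Lemma 3(a) gives
$$\operatorname{fat}_{u/4}(\mathcal G)\le w:=64m\rho^2/u^2\le n.$$
By Lemma 1, we can apply Lemma 4 with $v=1+w$, taking $\kappa=1+128wL^2/u^2$ in (a) and $\kappa=1+w$ in (b). Both values of $\kappa$ are at most $e^{3\ell}$. Dudley's bound yields
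$$\mathfrak R_n(\Phi)\le C\ell\rho+\frac{C\ell^{3/2}}{\sqrt n}\,\mathcal I,\qquad\mathcal I=\int_{12\rho}^M\sqrt{\min\{v\kappa,\ k(v+\kappa)\}}\,du.$$

In (a), the integrand is at most $C(1+\sqrt w+(\sqrt w+w)L/u)$. Hence $\mathcal I\le C(M+\ell\rho\sqrt m+Lm)$.

In (b) with $k\ge\sqrt n$, we have $m=\lceil\sqrt n\rceil$ and the integrand is at most $1+w$. Hence $\mathcal I\le C(M+m\rho)\le C\rho\sqrt n$.

In (b) with $k<\sqrt n$, we have $km\le2n$ and the integrand is at most $2+2\sqrt{kw}$. Hence $\mathcal I\le C(M+\ell\rho\sqrt{km})\le C\ell\rho\sqrt n$.

Substitution in (2) completes the proof. ∎

**Remark 1.** Suppose the relevant complexity is at most $T/\sqrt m$ for $m\le n$. Apart from logarithms and the terms in $M/\sqrt n$, part (a) with $m=\lceil n^{1/3}\rceil$ gives $(T+L)n^{-1/6}$, and part (b) gives $T\min\{\sqrt{k/n},\,n^{-1/4}\}$. More generally, fix $L$, $M$ and $\mathcal Y$. If the Rademacher complexities of a family of rotation-invariant classes tend to zero uniformly in $d$, then so does $\Delta_n$, in probability.

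**Remark 2.** The bound (1) is stated for general bounded metric spaces under a pointwise Lipschitz condition, so our assumptions are more specific. In that generality, Step 2 of Lemma 4 alone replaces $\Lambda_\epsilon\operatorname{diam}(\mathcal Z)$ by $CM$, at the price of a constant factor on $\mathfrak C(\mathcal F)$. That observation is elementary. The content of Theorem 1 is the removal of $\mathfrak C(\mathcal F)$.

The reduction of Tu, Zhang and Tao now gives an adversarial risk bound.

**Corollary 1.** *Suppose $d_{\mathcal Z}((x,y),(x',y))\le\epsilon_{\mathcal B}$ whenever $x'-x\in\mathcal B$. Let $\beta_n$ be the right side of an applicable part of Theorem 1. With probability at least $1-\delta$,*
$$R_P(f,\mathcal B)\le R_{\epsilon_{\mathcal B},1}(P_n,f)+\beta_n\le\mathbb E_{P_n}f+\lambda^+\epsilon_{\mathcal B}+\beta_n$$
*for all $f\in\mathcal F$ and all $\lambda^+\ge0$ such that $f(z')-f(z_i)\le\lambda^+d_{\mathcal Z}(z_i,z')$ for every $z'$ and every sample point $z_i$.*

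*Proof.* Take $p=1$. Every allowed perturbation satisfies $f(x',y)\le\varphi_{\lambda,f}(x,y)+\lambda\epsilon_{\mathcal B}$. Proposition 1 gives $R_P(f,\mathcal B)\le R_{\epsilon_{\mathcal B},1}(P,f)$, and Theorem 1 gives the first inequality. For the second, note that $\varphi_{\lambda^+,f}(z_i)=f(z_i)$. ∎

### 4.5 Lower Bounds

Here $\mathcal Y$ is a single point and $M=1$. We bound from below the one-sided gap at a single radius,
$$\Gamma_n=\mathbb E\sup_{f\in\mathcal F}\big[R_{\epsilon,p}(P,f)-R_{\epsilon,p}(P_n,f)\big].$$

**Theorem 2.** *Let $k\ge2$ and $1\le b\le k$ be integers, and put $r_m=C\sqrt{k/m}\,\log^{3/2}(2mk)$. In each statement below, $d$, $P$ and $\epsilon$ are chosen with the class.*

*(a) There is a rotation-invariant class with $L\le Cb$ and $\mathfrak R_m(\mathcal F)\le r_m$ for all $m$, such that for all $n$,*
$$\Gamma_n\ge c\min\{1,\ bk/\sqrt n\}.$$
*This holds for $p=1$ with a continuous metric of the form $\omega(|x-x'|)$. It also holds for $p=\infty$, at a suitable radius.*

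*(b) There is a rotation-invariant class with $d\le Ck$, $L=4$ and $\mathfrak R_m(\mathcal F^\circ)\le r_m$ for all $m$, such that for $p=1$, the Euclidean metric and all $n$,*
$$\Gamma_n\ge c\min\{1,\ k/\sqrt n\}.$$

*(c) For every $n$ there is a class, not rotation invariant, with $L=4$ and $\mathfrak R_m(\mathcal F)\le m^{-1/2}$ for all $m$, such that $\Gamma_n\ge c$ for $p=1$ and the Euclidean metric.*

The proof is in Appendix B.

**Remark 3.** Let $n\ge4$, and divide the losses in (a) and (b) by $C\sqrt k\log^{3/2}(2nk)$. The complexities are then at most $m^{-1/2}$ for $m\le n$.

In (a), the choices $k=\lceil n^{1/3}\rceil$ and $b=\lceil\sqrt k\rceil$ give $L\le1$ and $\Gamma_n\ge cn^{-1/6}\log^{-3/2}n$. In (b), any $2\le k\le\sqrt n$ gives $\Gamma_n\ge c\sqrt{k/n}\,\log^{-3/2}n$, which reaches order $n^{-1/4}\log^{-3/2}n$. Both rates in Remark 1 are therefore optimal up to logarithms. Part (c) shows that Theorem 1(a) fails without rotation invariance.

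## 5 Example Bounds

We apply Theorem 1 to the models considered by Tu, Zhang and Tao. The aim is to show that only standard complexity estimates are needed, and we do not claim the best rate for each model. The notation $\tilde O$ hides logarithmic factors, including the dependence on $\delta$. None of them involves $d$. Write $\zeta=(x,\xi)$, so that $x+A\xi=[I,A]\zeta$ with $|\zeta|\le\sqrt2$ and $\|[I,A]\|\le\sqrt2$.

### 5.1 Support Vector Machines

**Corollary 2.** *For the losses $(1-y\langle w,x\rangle)_+$ with $y=\pm1$ and $|w|\le\Lambda$, we have $\Delta_n=\tilde O((1+\Lambda)/\sqrt n)$.*

*Proof.* Use the same formula for $g_f$. Contraction gives $\mathfrak R_m(\mathcal F^\circ)\le2\Lambda/\sqrt m$. Apply Theorem 1(b) with $k=1$. ∎

The bound obtained from (1) contains $\Lambda\sqrt{d/n}$.

### 5.2 Neural Networks

Consider networks with $\rho_i$-Lipschitz activations that vanish at zero, and the multi-class ramp loss with margin $\gamma$. Suppose the $i$th weight matrix has operator norm at most $s_i$, and the Euclidean norms of its rows sum to at most $b_i$. Let $d_1$ be the width of the first layer, and put
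$$T=\frac1\gamma\Big(\prod_i\rho_is_i\Big)\Big(\sum_i(b_i/s_i)^{2/3}\Big)^{3/2}.$$

**Corollary 3.** *For this class, $\Delta_n=\tilde O\big((1+T)\min\{\sqrt{d_1/n},\ n^{-1/4}\}\big)$.*

*Proof.* Members of $\mathcal F^\circ$ are networks in $\zeta$, with $s_1$ and $b_1$ multiplied by $\sqrt2$. On $m$ points we may restrict the input to their span. Theorem 3.3 of Bartlett, Foster and Telgarsky (2017) then bounds the empirical $L_2$ entropy at scale $u$ by $CT^2u^{-2}\log(2W)$, where $W$ is the largest of $m$ and the layer widths. Dudley's bound gives $\mathfrak R_m(\mathcal F^\circ)=\tilde O((1+T)/\sqrt m)$. Apply Theorem 1(b) with $k=\min(d,d_1)$. ∎

### 5.3 Principal Component Analysis

**Corollary 4.** *For the losses $|x-\Pi_Ex|^2$ with $\dim E=k$, we have $\Delta_n=\tilde O(k/\sqrt n)$.*

*Proof.* Take $g_f(x,r)=r^2-|\Pi_Ex|^2$. The term $|\Pi_E[I,A]\zeta|^2$ is the inner product of $\zeta\otimes\zeta$ with an operator of Frobenius norm at most $2\sqrt k$. Hence $\mathfrak R_m(\mathcal F^\circ)\le4\sqrt{k/m}$, and Theorem 1(b) applies with $m\ge n/k$. ∎

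The bound obtained from (1) contains $k\sqrt{d/n}$.

## 6 Conclusions

For rotation-invariant Lipschitz classes, ordinary Rademacher complexity controls the local worst-case risk in every dimension. Up to logarithms, a standard rate of $n^{-1/2}$ becomes $n^{-1/6}$ in the worst case. It becomes $n^{-1/4}$ if the standard rate survives composition with linear maps.

Two questions remain. The $n^{-1/6}$ lower bound uses either $p=\infty$ or a specially chosen metric. For $p=1$ with the Euclidean metric and rotation invariance alone, we only place the best exponent between $1/6$ and $1/4$. Also, other perturbation sets, such as cubes, are covered only through the relaxation in Corollary 1. We do not know whether a smaller symmetry group would give direct bounds for them.

## Appendix A. Proof of Lemma 3

(a) Take $v$ shattered points, with $1\le v\le m$. Form a sample of size $m$ in which each occurs at least $m/(2v)$ times. A sum of $r$ signs has expected absolute value at least $\sqrt{r/2}$, so $m\rho\ge\gamma v\sqrt{m/(4v)}$. Thus $v\le4m\rho^2/\gamma^2<m$. In particular no set of $m$ or more points is shattered.

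(b) Let $s(\mathcal A)$ count the pairs $(I,t)$ such that $\mathcal A$ $\gamma$-shatters the coordinate set $I$ at levels $t\in(\gamma\mathbb Z)^I$. We include the empty pair. Clearly
$$s(\mathcal A)\le\big(1+N(1+M/\gamma)\big)^{\operatorname{fat}_\gamma(\mathcal A)}.$$
We prove $s(\mathcal A)\ge\sqrt{|\mathcal A|}$ by induction. The case $|\mathcal A|=1$ is clear.

If $|\mathcal A|\ge2$, two independent uniform elements differ with probability at least $1/2$. Hence some coordinate $i$ separates them by more than $6S\gamma$ with probability at least $1/(2N)$. Let $\mu$ be a median of $a_i$. One of the events $a_i>\mu+3S\gamma$ and $a_i<\mu-3S\gamma$ has probability at least $1/(8N)$. By symmetry, assume it is the first.

Put $p_j=\Pr(a_i>\mu+3j\gamma)$. Since $p_0\le1/2$ and $p_S\ge2^{-2^S}$, some $j<S$ has $p_{j+1}\ge p_j^2$. The sets
$$\mathcal A_-=\{a:a_i\le\mu+3j\gamma\},\qquad\mathcal A_+=\{a:a_i>\mu+3(j+1)\gamma\}$$
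are nonempty. They satisfy $\sqrt{|\mathcal A_-|}+\sqrt{|\mathcal A_+|}\ge\sqrt{|\mathcal A|}$, because $\sqrt{1-p_j}+\sqrt{p_{j+1}}\ge1$.

Some level $t_i\in\gamma\mathbb Z$ separates the two sets with margin $\gamma$. A pair shattered by both cannot involve coordinate $i$. Adding $(i,t_i)$ to it gives a pair shattered by $\mathcal A$ but by neither subset. Hence $s(\mathcal A)\ge s(\mathcal A_-)+s(\mathcal A_+)$, which completes the induction. ∎

## Appendix B. Proof of Theorem 2

The first lemma turns a geometric configuration into a lower bound.

**Lemma B.1.** *Let $x_1,\dots,x_N\in\mathcal X$ with $N\ge2$, and let $0<t_1<t_0$. Suppose that for each nonempty $S\subset[N]$ some $f_S\in\mathcal F$ has the following property. For each $i$, with $t=t_1$ if $i\in S$ and $t=t_0$ otherwise, we have $f_S(x')\le d_{\mathcal Z}(x_i,x')/t$ for all $x'$, and $f_S=1$ at some point at distance $t$ from $x_i$. Then, for $P$ uniform on these points, $p=1$ and $\epsilon=t_1$,*
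$$\Gamma_n\ge c\,(1-t_1/t_0)\min\{1,\sqrt{N/n}\}.$$

*Proof.* For any $Q$ supported on the points,
$$R_{t_1,1}(Q,f_S)=t_1/t_0+(1-t_1/t_0)\,Q(S).$$
The upper bound is Proposition 1 with $\lambda=1/t_0$. For the lower bound, move all the mass on $S$, and a fraction $t_1/t_0$ of the rest, to the stated points where $f_S=1$.

It remains to note that $\mathbb E\max_S(P-P_n)(S)\ge c\min\{1,\sqrt{N/n}\}$. For $n\le N/2$, take the unsampled points. For $n>N/2$, the maximum is half the $\ell_1$ distance between $P$ and $P_n$, and each binomial count has mean absolute deviation at least $c\sqrt{n/N}$. ∎

We also use the covering bound for linear functions of Zhang (2002), in the following form.

**(Z)** *Given $N$ vectors $\zeta_l$ in a Hilbert unit ball, there is a set of at most $(2N+1)^{a^2/\gamma^2}$ vectors such that each $w$ with $|w|\le a$ has some $w'$ in the set with $\max_l|\langle w-w',\zeta_l\rangle|\le\gamma$.*

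To see this, start at $w'=0$ and add $\pm\gamma\zeta_l$ whenever the $l$th condition fails. With the appropriate sign, each step lowers $|w-w'|^2$ by at least $\gamma^2$.

The next lemma constructs a function that is simple above the level $1/4$ but rich near zero. A loss that vanishes below $1/4$ hides this richness, while the distance to its support reveals it.

**Lemma B.2.** *Let $\alpha=1/32$. There are $K\le Ck$, $d\le Ckb^2$, $\eta=1/(C_1b)\le1$ with $C_1$ absolute, and a finite set $\mathcal D$ of unit vectors in $\mathbb R^K$, such that $h(a)=\max_{v\in\mathcal D}\langle v,a\rangle$ has these properties.*

*(i) On the unit ball of any Hilbert space, the class $\{\zeta\mapsto\max(1/4,h(B\zeta)):\|B\|\le2\}$ has $\mathfrak R_m\le r_m$ for all $m$.*

*(ii) There are $N\ge k^2b^2/2$ points $x_l\in\mathbb R^d$ of norm $\sqrt3/4$ with the following property. For each $S\subset[N]$, some $V:\mathbb R^d\to\mathbb R^K$ with $VV^*=I$ satisfies $|Vx_l|\le\eta$ and*
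$$h(Vx_l)=\begin{cases}h_1:=\alpha\eta/2,&l\in S,\\ h_0:=3\alpha\eta/8,&l\notin S.\end{cases}$$

*Proof.* Put $q=kb^2\le k^3$ and $k_0=C_0k$, where $C_0$ is a large integer. Write $\mathbb R^K=\mathbb R^{k_0}\oplus\mathbb R^k\oplus\mathbb R^{k_0}\oplus\mathbb R$.

For $j\in[q]$, $S\subset[k]$ and $i\in S$, draw $w_{j,S}$ in the first summand and $\nu_{j,S,i}$ in the third. All these vectors are independent and uniform on $\{\pm k_0^{-1/2}\}^{k_0}$. Let $(e_i)$ be the standard basis of the second summand, and let $v_0$ be a unit vector in the fourth. The set $\mathcal D$ consists of $v_0$ and the vectors
$$v_{j,S,i}=\alpha(w_{j,S}+e_i)+\sqrt{1-2\alpha^2}\,\nu_{j,S,i}.$$
There are at most $e^{5k}$ triples $(j,S,i)$. We show that (i) fails with probability at most $1/8$, and (ii) with probability at most $1/4$.

**Proof of (i).** Given a sample $\zeta_1,\dots,\zeta_m$, say that $B$ *hits* a triple if its vector $v$ has $\langle v,B\zeta_l\rangle>1/4$ for some $l$. Put $s=C_2k_0$, where $C_2$ is a large integer. We claim that, with probability at least $7/8$, every sample of every size $m$ admits a set $H$ of at most $\max(sm^2,m^5)$ triples such that each $B$ hits fewer than $s$ triples outside $H$.

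For $m>e^k$, take all triples. Now fix $m\le e^k$, and suppose the claim fails for some sample. We may assume that the sample lies in $\mathbb R^m$. Choosing greedily, we obtain $m^2$ maps and $sm^2$ distinct triples, with each map hitting $s$ of them.

Let $B'$ be the third block of $B$. Since $2\sqrt2\alpha<1/8$, a hit implies $\langle\nu,B'\zeta_l\rangle>1/8$. We discretize this event in two steps.

First, round the sample to a $1/64$-net of the unit ball. There are at most $e^{5m^2}$ outcomes, and $B'\zeta_l$ changes by at most $1/32$.

Second, apply (Z) with accuracy $1/64$ to $B'$, whose Frobenius norm is at most $2\sqrt{k_0}$. Use the test vectors $a\otimes\zeta_l$, where $\zeta_l$ is now the rounded point and $a$ ranges over a $1/2$-net of the unit sphere of size at most $5^{k_0}$. This approximates all the vectors $B'\zeta_l$ to within $1/32$, with at most $e^{Ck_0^2}$ outcomes per map.

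The triples and their sample indices can be chosen in at most $e^{6ks}$ ways per map. After all these choices, each of $sm^2$ independent vectors $\nu$ must have inner product above $1/16$ with a fixed vector of norm at most $3$. By Hoeffding's inequality, each does so with probability at most $e^{-c_1k_0}$, where $c_1=1/4608$. The failure probability for this $m$ is therefore at most
$$\exp\big(m^2(5+Ck_0^2+6ks-c_1k_0s)\big).$$
Take $C_0\ge12/c_1$ and then $C_2$ large. The bound becomes at most $e^{-3m^2}$, and summing over $m$ proves the claim.

On a fixed sample, $\max(1/4,h(B\zeta_l))$ is now the maximum of three kinds of terms:

- the constant $1/4$;
- the numbers $\langle B,v\otimes\zeta_l\rangle$, where $v$ is $v_0$ or is indexed by $H$;
- at most $s$ numbers $\langle B^*v,\zeta_l\rangle$, where $|B^*v|\le2$.

Apply (Z) to $B$, whose Frobenius norm is at most $2\sqrt K$, and separately to each of the last $s$ vectors $B^*v$. The entropy at scale $\gamma$ is at most $Ck\gamma^{-2}\log(2mk)$. Dudley's bound gives (i).

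**Proof of (ii).** By Hoeffding's inequality and a union bound, with probability at least $7/8$ any two of the vectors $w_{j,S}$ with different indices have inner product at most $1/2$.

For a pattern $(S_1,\dots,S_q)$ of subsets of $[k]$, let $W$ have columns $w_{j,S_j}$. The expected norm of a $k_0\times q$ random sign matrix is at most $C(\sqrt{k_0}+\sqrt q)$ (Vershynin, 2018, Section 4.4). Hence $\mathbb E\|W\|\le Cb$. Two applications of Markov's inequality show that, with probability at least $7/8$, more than half of the patterns have $\|W\|\le C_1b$.

Take orthonormal vectors $a_1,\dots,a_q,a'_1,\dots,a'_k,a''$, and put $x_{ji}=(a_j+a'_i+a'')/4$. For a pattern with $\|W\|\le C_1b$, define a contraction $A$ by
$$Aa_j=\eta w_{j,S_j},\qquad Aa'_i=\eta e_i,\qquad Aa''=\tfrac32\alpha\eta v_0.$$
Then $|Ax_{ji}|\le\eta$, $\langle v_0,Ax_{ji}\rangle=h_0$, and
$$\langle v_{j',S',i'},Ax_{ji}\rangle=\frac{\alpha\eta}4\big(\langle w_{j',S'},w_{j,S_j}\rangle+\mathbf 1_{i=i'}\big).$$
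This equals $h_1$ for the triple $(j,S_j,i)$, which exists exactly when $i\in S_j$. For every other triple it is at most $h_0$.

Add $K$ input coordinates and put $V=[A,(I-AA^*)^{1/2}]$. Then $VV^*=I$, $Vx_{ji}=Ax_{ji}$ and $d=q+k+1+K$. We have realized more than half of all subsets of the $qk$ points. By the Sauer–Shelah lemma, all subsets are realized on some $N\ge qk/2$ of them. ∎

**Lemma B.3.** *For $0<\tau\le1$, the functions $(1-|\Pi_{E^\perp}x|^2/\tau^2)_+$ on $\mathcal X$, with $\dim E=K$, form a class with $\mathfrak R_m\le C\sqrt{K/m}\,\log(2m/\tau)$.*

*Proof.* We use the elliptical potential argument from online learning. Fix a sample and $E$, and start with $\Sigma=\tau^2I$. While some sample point has $|\Pi_{E^\perp}x|<\tau$ and $x^*\Sigma^{-1}x>8$, add $xx^*$ to $\Sigma$.

No point is added twice, and each step multiplies the determinant by more than $9$. The determinant of a positive definite matrix is at most the product of those of its diagonal blocks. Using the blocks on $E$ and $E^\perp$, after $s$ steps we get
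$$9^s\le\det(\Sigma/\tau^2)\le(1+m/\tau^2)^Ke^s.$$
Hence $s\le s_0:=K\log(1+m/\tau^2)$. As $E$ varies, there are at most $(m+1)^{s_0}$ final matrices $\Sigma$.

Consider the subspaces that lead to one fixed $\Sigma$. Their functions vanish at sample points with $x^*\Sigma^{-1}x>8$. At the remaining points, $\tilde x=\Sigma^{-1/2}x$ has norm at most $3$.

Put $B=\Pi_{E^\perp}\Sigma^{1/2}/\tau$. Then $BB^*$ is $\Pi_{E^\perp}$ plus a positive semidefinite operator on $E^\perp$ of trace at most $s_0$. Since $B^*B$ has the same eigenvalues, $B^*B=I-B_0^2+B_1^2$, where $B_0$ is a projection of rank $K$ and $B_1$ is symmetric with $\|B_1\|_F^2\le s_0$. The function value is
$$\big(1-|\tilde x|^2+|B_0\tilde x|^2-\min(1,|B_1\tilde x|)^2\big)_+.$$

For a standard Gaussian vector $g$, we have $|B_j\tilde x|=\sqrt{\pi/2}\,\mathbb E|\langle B_jg,\tilde x\rangle|$ and $\mathbb E|B_jg|\le\|B_j\|_F$. Contraction therefore bounds the Rademacher average of this subclass by $C\sqrt{(K+s_0)/m}$. By bounded differences, taking the union over $\Sigma$ adds at most $C\sqrt{s_0\log(m+1)/m}$. ∎

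*Proof of Theorem 2(a).* Use Lemma B.2, and put
$$\beta=h_1-h_0=\alpha\eta/8,\qquad\tau=\beta/8,\qquad\tau_0=\tfrac12(\alpha/32)^2.$$
For each $V$ with $VV^*=I$, define
$$f_V(x)=\min\Big\{\Big(1-\frac{1-h(Vx)}{\tau_0}\Big)_+,\ \Big(1-\frac{|x-V^*Vx|^2}{\tau^2}\Big)_+,\ \Big(1-\frac{1-|x|}{\tau}\Big)_+\Big\}.$$
This class is rotation invariant, takes values in $[0,1]$, and has $L\le Cb$. The Rademacher complexity of a pointwise minimum is at most the sum of the complexities. The third term is a fixed function and $\tau_0$ is an absolute constant. Lemmas B.2(i) and B.3 thus give $\mathfrak R_m(\mathcal F)\le r_m$, after enlarging $C$.

Fix $S$, and let $V$ be as in Lemma B.2(ii). Put $\epsilon_0=(3/16+1-2h_1)^{1/2}$. We have $f_V(V^*v)=1$ for every $v\in\mathcal D$. If $l\in S$, one of these points is at Euclidean distance $\epsilon_0$ from $x_l$.

Now suppose $f_V(x')>0$. Then $|x'|>1-\tau$, $|x'-V^*Vx'|<\tau$, and $|Vx'-v|\le\sqrt{2\tau_0}$ for some $v\in\mathcal D$. In particular $|x'-x_l|\ge\tau$ for all $l$, and
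$$\langle x_l,x'\rangle\le h(Vx_l)+\eta\sqrt{2\tau_0}+\tau=h(Vx_l)+3\beta/8.$$
For $l\notin S$ it follows that
$$|x_l-x'|^2\ge\tfrac3{16}+1-2\tau-2h_0-\tfrac34\beta=\epsilon_0^2+\beta\ge(\epsilon_0+\tau)^2.$$
For $p=\infty$ and radius $\epsilon_0$, the worst-case loss at $x_l$ is thus $\mathbf 1_{l\in S}$. The last estimate in the proof of Lemma B.1 gives the claim in this case.

For $p=1$, let
$$\omega(t)=\min(1,t/\tau)+\min(1,(t-\epsilon_0)_+/\tau).$$
This function is nondecreasing and $1/\tau$-Lipschitz. It is also subadditive. If one argument is at most $\tau$, this follows from the Lipschitz bound, and otherwise from $\omega\le2$. Hence $\omega(|x-x'|)$ is a metric satisfying Assumption 1. Lemma B.1 applies with $t_1=1$, $t_0=2$ and $N\ge k^2b^2/2$. ∎

*Proof of Theorem 2(b).* Use Lemma B.2 with $b=1$, so that $d\le Ck$. Let $\psi(t)=\min(1,(4t-1)_+)$, and let $f_V(x)=\psi(h(Vx))$ for $VV^*=I$. This class is rotation invariant and $4$-Lipschitz.

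Use the same formula for $g_f$. We can write $V(x+A\xi)=B\zeta$ with $\zeta=(x,\xi)/\sqrt2$ and $\|B\|\le2$. Lemma B.2(i) and contraction then bound $\mathfrak R_m(\mathcal F^\circ)$.

The function $h(V\cdot)$ is $1$-Lipschitz. From $x_l$ it increases at unit speed in the direction $V^*v$, where $v$ is a maximizer. It therefore first reaches $1/2$ at distance $t=1/2-h(Vx_l)$, at a point of $\mathcal X$. Since $\psi$ is convex up to $1/2$ and vanishes at $h(Vx_l)$, we also have $f_V(x')\le|x'-x_l|/t$.

Apply Lemma B.1 with $t_1=1/2-h_1$ and $t_0=1/2-h_0$. Here $1-t_1/t_0\ge c$ and $N\ge k^2/2$. ∎

*Proof of Theorem 2(c).* This is a Lipschitz version of the construction of Montasser, Hanneke and Srebro (2019). Let $N=2n$. Take mutually orthogonal unit vectors $e_i$ for $i\in[N]$ and $e_S$ for nonempty $S\subset[N]$. Put
$$x_i=e_i/2,\qquad D_S=\{(e_i+e_S)/2:i\in S\},\qquad f_S(x)=(1-4\operatorname{dist}(x,D_S))_+.$$
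The functions $f_S$ have disjoint supports. For any sample $z_1,\dots,z_m$, therefore,
$$\mathbb E\max_S\sum_l\sigma_lf_S(z_l)\le\Big(\sum_S\sum_lf_S(z_l)^2\Big)^{1/2}\le\sqrt m.$$
The distance from $x_i$ to $D_S$ is $1/2$ if $i\in S$ and $\sqrt3/2$ otherwise. Both exceed $1/4$, so the triangle inequality gives $f_S(x')\le|x'-x_i|/\operatorname{dist}(x_i,D_S)$. Lemma B.1 applies with these two distances. ∎
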